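\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Discounting the Past Is NP-Complete for Turn-Based Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the past-discounted games of Dohmen and Trivedi, a reward fades by a factor $\gamma$ at every step after it is collected, and a play is worth the limit inferior of the resulting sums.
Their work left the complexity of these games unresolved.
We prove that, for every fixed rational $\gamma\in(0,1)$, deciding whether the value is at least a given threshold is NP-complete on turn-based stochastic arenas with weights in binary.
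Hardness already holds for deterministic two-player arenas and for Markov decision processes controlled by the maximizer.
With a fixed discount on the future, all of these problems are solvable in polynomial time.
We prove three further results for the two hard classes.
With integer weights in unary, the problem remains NP-complete when $\gamma$ is part of the input, even in unary.
With integer weights in unary and a fixed rational $\gamma$, exact values can be computed in quasi-polynomial time.
Finally, the sliding-window payoff, which was proposed as an approximation, is EXPTIME-complete for every fixed rational $\gamma\in(0,1)$ when the window length is given in unary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many quantities that an agent must maintain lose their worth with age.
A reputation fades, stored heat escapes, and an inventory depreciates.
In each case the current \emph{level} is multiplied by a factor $\gamma<1$ at every step and is then increased by a new reward.
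The basic planning question is how high a level the agent can sustain in the long run, in an environment that may be hostile or random.

Games on finite graphs are the standard model for such questions.
Two players, Max and Min, move a token along weighted edges and produce a sequence $w_0,w_1,\dots$ of payments to Max.
Shapley's discounted payoff~\cite{Shapley53} attenuates a payment according to how late it arrives.
Dohmen and Trivedi~\cite{DT21} proposed to attenuate it according to how long ago it arrived, and also considered a version that forgets all but the last $\ell+1$ payments:
\begin{align}
D_\lambda &= \sum_{k=0}^{\infty}\lambda^k w_k, \tag{Discounted Payoff}\\
P_\gamma &= \liminf_{n\to\infty}\sum_{k=0}^{n}\gamma^{n-k}w_k, \tag{Past-Discounted Payoff}\\
W_\ell P_\gamma &= \liminf_{n\to\infty}\sum_{k=n-\ell}^{n}\gamma^{n-k}w_k. \tag{Window Past-Discounted Payoff}
\end{align}
They showed that a discounted sum or a long-run average of the levels is just a rescaled classical payoff.
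The payoff $P_\gamma$ is the one that behaves differently: it is not submixing, and optimal pure strategies of Min can need infinite memory.
They gave no exact algorithm and no lower bound for it.
Instead they approximated it by $W_\ell P_\gamma$, which they reduced to a liminf game of exponential size.

\paragraph{The Cost of Reversing Time.}
For a fixed $\lambda$, turn-based stochastic discounted games can be solved in strongly polynomial time~\cite{HMZ13}.
Discounted, mean-payoff and liminf values can be approximated within $2^{-a}$ in time polynomial in $a$ and the input size, even on concurrent arenas~\cite{ACIT26}.
One might expect the same of $P_{1/2}$, where the influence of a reward halves at every step.
We show that both properties fail for $P_{1/2}$ unless $\mathrm{P}=\mathrm{NP}$.
Two small examples indicate why.

\paragraph{Chance as an Adversary (Example).}
Suppose that a coin pays $0$ or $1$ at each step.
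However rare the outcome $0$ is, arbitrarily long runs of it occur, and so $P_\gamma=0$ almost surely.
In the recurrent part of an arena, chance is as harmful as an opponent.
A Markov decision process can therefore be as hard as a two-player game.

\paragraph{Expanding Equations (Example).}
Let $\gamma=\frac12$.
To have level $x$ after an edge of weight $w$, Max needs level $2(x-w)$ before it.
Backward induction thus doubles distances, whereas for $D_{1/2}$ it halves them.
Equations of this kind can have several isolated solutions: $x=2\max\{0,\min\{x-1,2\}\}$ is solved by $0$, $2$ and $4$.
Our reduction builds an inequality with one candidate solution for each subset of a list of integers.
The obstacle is that every operation in the arena costs a step, and every step expands.
A construction of depth $D$ must undo its own expansion $\gamma^{-D}$ using only minima, maxima and additive constants.
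We do this with a circuit that shrinks exponentially many points by an arbitrarily small factor, in a depth that does not depend on the factor.

\medskip\noindent
\textbf{Contributions.}
The \emph{value problem} asks whether the value of a state is at least a given rational number.
A Max-MDP is a Markov decision process controlled by Max, and a Min-MDP is one controlled by Min.
Discount factors are rational and lie in $(0,1)$.
\begin{description}
\item[Binary Weights.]
For every fixed $\gamma$, the value problem for $P_\gamma$ is NP-complete on deterministic two-player arenas, on Max-MDPs, and on turn-based stochastic arenas (Theorem~\ref{thm:main}).
This is our main result.
Membership in NP follows from the existence of positional optimal strategies for Max (Theorem~\ref{thm:positional}).
Min-MDPs and deterministic one-player arenas are in P (Corollary~\ref{cor:np}).
\item[Unary Weights.]
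Consider deterministic two-player arenas and Max-MDPs with integer weights in unary.
The problem is NP-complete if $\gamma$ is part of the input, even in unary (Theorem~\ref{thm:strong}).
For fixed $\gamma$ it is solvable in quasi-polynomial time, and in polynomial time if $1/\gamma$ is an integer (Theorem~\ref{thm:qp}).
\item[Window Past-Discounted Payoff.]
On the same two classes, for every fixed $\gamma$ and with $\ell$ in unary, the value problem for $W_\ell P_\gamma$ is EXPTIME-complete (Theorem~\ref{thm:window}).
The upper bound of~\cite{DT21} is therefore tight, and the window problem is harder than the problem it approximates unless $\mathrm{NP}=\mathrm{EXPTIME}$.
\end{description}

\section{Preliminaries}
\label{sec:prelim}

All arenas in this paper are turn-based.
An \emph{arena} $G$ consists of:
\begin{itemize}
\item a finite directed multigraph $(S,E)$, each state of which is owned by Max or by Min;
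\item a weight function $w:E\to\Q$;
\item for each state $s$, a finite nonempty set $A(s)$ of \emph{actions}, which are rational probability distributions on the edges leaving $s$.
\end{itemize}
The owner of the current state chooses an action, and the token follows an edge drawn from it.
We write $e\in a$ when $e$ is in the support of $a$, and we assume that every edge belongs to some action.
An arena is \emph{deterministic} if every action is a single edge.
For a deterministic arena $G$, let $G^\circ$ be the Max-MDP in which Min's choices are made uniformly at random.

The turn-based arenas of~\cite{DT21}, whose weights depend on the state and the action, are a special case.
Conversely, we may store the last edge in the state and pay its weight one step late.
This makes weights depend only on states and changes neither $P_\gamma$ nor $W_\ell P_\gamma$.
Our upper and lower bounds therefore hold in both models.

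Strategies may use memory and randomness.
A strategy is \emph{positional} if it selects one fixed action in each state of its player.
Fixing a positional strategy $\sigma$ of Max leaves a Min-MDP $G_\sigma$.
Max maximizes the expected payoff and Min minimizes it.
The game is \emph{determined} if its upper and lower values coincide, and then $\Val(f,s)$ denotes the value of the payoff $f$ from $s$.
We abbreviate $\Val(P_\gamma,s)$ to $\Val(s)$.
Numbers are written in binary unless stated otherwise.

The \emph{level} starts at $0$ and changes from $x$ to $\gamma x+w(e)$ along an edge $e$, so $P_\gamma$ is the limit inferior of the levels.
This payoff is unaffected by deleting a finite prefix of the play~\cite[Proposition~1]{DT21}.
Throughout, $B$ is a number such that $|w(e)|\le(1-\gamma)B$ for all $e$.
Levels then stay in $[-B,B]$, and on every play
\begin{equation}
\label{eq:window}
|P_\gamma-W_\ell P_\gamma|\le\gamma^{\ell+1}B.
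\end{equation}

An \emph{end component} of an MDP is a nonempty set of states, with a nonempty set of actions at each, such that the edges of these actions stay in the set and make it strongly connected.
We also regard it as the graph formed by those edges.
We use two known results.

\begin{theorem}[End Components~\cite{deAlfaro97}]
\label{thm:ec}
Under every strategy in a finite MDP, the states and actions that occur infinitely often almost surely form an end component.
The maximal end components can be computed in polynomial time.
\end{theorem}

\begin{theorem}[Liminf Games~\cite{CH07,CDH09}]
\label{thm:liminf}
A finite turn-based stochastic game whose payoff is the limit inferior of the weights of the visited states is determined.
Each player has a positional strategy that is optimal from all states.
\end{theorem}

\section{Past-Discounted Games}
\label{sec:upper}

\begin{definition}[Potential and Floor]
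A \emph{potential} on a finite weighted graph $H$ is a real function $g$ on its states such that
\[
g(s')\le\gamma g(s)+w(e)\qquad\text{for every edge } e:s\to s'.
\]
Suppose that $H$ is strongly connected and has an edge.
Let $g_H(s)$ be the minimum of $\sum_{k\ge0}\gamma^kw(e_k)$ over all left-infinite paths $\cdots e_2e_1e_0$ that end in $s$.
The \emph{floor} of $H$ is $\theta(H)=\min_s g_H(s)$.
\end{definition}

\subsection{Properties of the Floor}

\begin{lemma}
\label{lem:floor}
If a graph has a potential $g\ge t$, then every play that eventually stays in it has $P_\gamma\ge t$.
Moreover, the following hold for a strongly connected graph $H$ with $n$ states and at least one edge.
\begin{enumerate}
\item The function $g_H$ is the greatest potential on $H$.
Hence $\theta(H)$ is computable in polynomial time, and $\theta(H')\ge\theta(H)$ for every strongly connected subgraph $H'$ with an edge.
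\item A random walk on $H$ that gives every edge a fixed positive probability has $P_\gamma=\theta(H)$ almost surely.
\item If the weights are integers and $\gamma=p/q$, then $\theta(H)$ is a fraction with denominator at most $q^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
If an edge $s\to s'$ takes the level from $x$ to $x'$, then $x'-g(s')\ge\gamma(x-g(s))$.
These differences therefore have a nonnegative limit inferior, which proves the first assertion.

The function $g_H$ is the value of a discounted minimization problem on the reversed graph.
It satisfies $g_H(s')=\min_{e:s\to s'}(\gamma g_H(s)+w(e))$, so it is a potential.
Iterating the inequality of any potential $g$ along a left-infinite path gives $g\le g_H$.
Thus $g_H$ is the solution of a linear program, and item~1 follows.

For item~2, the first assertion gives $P_\gamma\ge\theta(H)$.
Take a left-infinite path that attains $\theta(H)$.
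For every $k$, the walk almost surely traverses its last $k$ edges consecutively infinitely often.
After each traversal the level is at most $\theta(H)+2\gamma^kB$.

For item~3, choose a minimizing incoming edge at each state.
Following these edges backwards gives an optimal path made of $i$ edges and a repeated cycle of $j\ge1$ edges, with $i+j\le n$.
The denominator of its sum divides $q^i(q^j-p^j)\le q^n$.
\end{proof}

\begin{remark}
The memory lower bound in~\cite[Theorem~4]{DT21} should be read as a statement about pure strategies.
The arena used there is strongly connected and has floor $-3$, which is its value.
By Lemma~\ref{lem:floor}, Min attains this value by choosing uniformly at random.
\end{remark}

A function $u$ on the states of an MDP is \emph{subharmonic} if $u(s)\le\sum_{e:s\to s'}a(e)u(s')$ for every $s$ and every $a\in A(s)$.
It is \emph{superharmonic} if the reverse inequalities hold.
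The value of a bounded prefix-independent payoff is subharmonic in a Min-MDP and superharmonic in a Max-MDP, since the controller can play any action and then continue almost optimally.

\begin{lemma}
\label{lem:sub}
A subharmonic function $u$ takes a constant value $u(C)$ on each end component $C$.
If $\theta(C)\ge u(C)-\varepsilon$ for all $C$, then from every state $s$ every strategy yields an expected payoff $P_\gamma$ of at least $u(s)-\varepsilon$.
\end{lemma}

\begin{proof}
If a state maximizes $u$ on $C$, then so do its successors in $C$.
Hence $u$ is constant on $C$.
Along a play, $u(s_n)$ is a bounded submartingale.
Almost surely the play settles in an end component $C$, and then $P_\gamma\ge\theta(C)\ge\lim_nu(s_n)-\varepsilon$.
Taking expectations completes the proof.
\end{proof}

\subsection{Positional Strategies for Max}

We start from an optimal strategy for the window game and remove its memory.
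Among all memory contents for a state, we keep one that is least in a suitable order.
This way of merging states is familiar from positionality proofs for deterministic games~\cite{Kopczynski06,Ohlmann23}.

\begin{theorem}
\label{thm:positional}
Turn-based stochastic past-discounted games are determined, and Max has a positional strategy that is optimal from all states.
\end{theorem}

\begin{proof}
Fix $\ell$ and put $\varepsilon=\gamma^{\ell+1}B$.
As in~\cite[Theorem~5]{DT21}, let $H$ be the arena that follows $G$ and remembers the last $\ell+1$ edges, or all edges if fewer have been played.
Consider the liminf game on $H$ in which a state is worth the past-discounted sum of the edges it remembers.
Its value at any copy of a state $s$ is $v(s)=\Val(W_\ell P_\gamma,s)$, because the initial memory is eventually forgotten.
Let $\chi$ be Max's strategy from Theorem~\ref{thm:liminf}.
Then $v$ is the value of the Min-MDP $H_\chi$, so it is subharmonic there.

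We compute floors in $H_\chi$ with the edge weights of $G$.
Min can perform a random walk in any end component $C$ of $H_\chi$.
By Lemma~\ref{lem:floor} and~\eqref{eq:window}, this implies
\begin{equation}
\label{eq:ecbound}
v(C)\le\theta(C)+\varepsilon.
\end{equation}

Partition the states of $H_\chi$ into blocks $Z_1,Z_2,\dots$ as follows.
Let $U$ be the set of states not yet in a block.
If some state of $U$ has no action that stays in $U$, let it be the next block by itself, and call this block \emph{transient}.
Otherwise keep exactly the actions that stay in $U$, and let the next block $Z_i$ be a bottom strongly connected component of the resulting graph.
With the kept actions it is an end component $C_i$.
The construction ensures the following.

\medskip\noindent
\emph{If an action at a state of $Z_i$ has no edge into an earlier block, then $Z_i$ is not transient and the action belongs to $C_i$.}
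\medskip

Label $z\in Z_i$ by $(i,0)$ if $Z_i$ is transient, and by $(i,g_{C_i}(z))$ otherwise.
For each state $s$ of $G$, choose a copy $z(s)$ with the lexicographically least label, and call that label $(\iota(s),g(s))$.
Define $\sigma(s)=\chi(z(s))$ at Max's states.
The actions of $s$ in $G_\sigma$ are those of $z(s)$ in $H_\chi$, so $v$ is subharmonic on $G_\sigma$.

Let $K$ be an end component of $G_\sigma$, and let $i$ be the minimum of $\iota$ on $K$.
Take $s\in K$ with $\iota(s)=i$ and an action $a$ of $K$ at $s$.
Each edge $e:s\to s'$ of $a$ lifts to an edge $z(s)\to z'$, and the block index of $z'$ is at least $\iota(s')\ge i$.
So $a$ belongs to $C_i$ at $z(s)$.
It follows that $z'\in Z_i$, that $\iota(s')=i$, and that
\[
g(s')\le g_{C_i}(z')\le\gamma g(s)+w(e).
\]
By strong connectivity, $\iota=i$ throughout $K$, and $g$ is a potential on $K$ with $g\ge\theta(C_i)$.
Lemma~\ref{lem:floor} and~\eqref{eq:ecbound} now give $\theta(K)\ge\theta(C_i)\ge v(K)-\varepsilon$.

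By Lemma~\ref{lem:sub}, the strategy $\sigma$ guarantees $v-\varepsilon$ for $P_\gamma$.
By~\eqref{eq:window}, the upper value of $P_\gamma$ is at most $v+\varepsilon$.
There are finitely many positional strategies, so one of them arises for infinitely many $\ell$.
That strategy guarantees the upper value from every state.
\end{proof}

\begin{corollary}
\label{cor:np}
Let $\gamma$ be part of the input. The value problem for $P_\gamma$ is:
\begin{enumerate}
\item in P for Min-MDPs;
\item in NP for turn-based stochastic arenas;
\item in P for deterministic one-player arenas.
\end{enumerate}
\end{corollary}

\begin{proof}
In a Min-MDP the value is subharmonic, and it is at most $\theta(C)$ on each maximal end component $C$.
By Lemmas~\ref{lem:floor} and~\ref{lem:sub}, it is the greatest function with these properties, so a linear program computes it.
For item~2, guess an optimal positional strategy $\sigma$ and solve $G_\sigma$.

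For item~3 it remains to treat Max, who secures $t$ exactly when some reachable simple cycle has floor at least $t$.
Restrict the graph to the reachable states and repeat the following.
Delete a state with no incoming edge, if there is one.
Otherwise compute the maximum $h(s)$ of $\sum_k\gamma^kw(e_k)$ over left-infinite paths ending in $s$, and delete a state with $h(s)<t$, if there is one.
A cycle with floor at least $t$ is never touched.
If the process stops with a nonempty graph, then one maximizing incoming edge at each state yields a cycle on which $h$ is a potential with $h\ge t$.
\end{proof}

\section{Past-Discounted Games with Binary Weights}
\label{sec:hard}

\begin{definition}[Min-Max Circuit]
A \emph{circuit} of depth $D\ge1$ has layers $0,\dots,D$, and each gate $v$ computes a function $\varphi_v:\R\to\R$.
Layer $0$ consists of an input gate, which computes $x$, and a gate $z$, which computes $0$.
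A gate in layer $k\ge1$ computes the minimum or the maximum of one or two \emph{terms} $\varphi_u+c$, where $u$ is in layer $k-1$ and $c\in[-1,1]$ is rational.
Layer $D$ has a single gate $r$, and the circuit computes $F=\varphi_r$.
\end{definition}

Every gate computes a nondecreasing function.
Chains of one-term gates allow us to pass a value across several layers and to increase the depth.
We first turn a circuit into a game that tests whether its graph ever reaches down to a line of slope $\gamma^D$.

\subsection{From Circuits to Arenas}

\begin{lemma}
\label{lem:arena}
From $\gamma$ and a circuit of depth $D$ computing $F$, one can construct in polynomial time a deterministic arena $G$ with a state $r$.
It has out-degree at most two and weights of absolute value at most $2(D+1)\gamma^{-D}$.
Both $G$ and $G^\circ$ have the following properties.
\begin{enumerate}
\item If $F(x)\le\gamma^Dx$ for some $x\in[0,1]$, then Max has a strategy under which every play from $r$ has $P_\gamma\ge0$.
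\item If $\varepsilon>0$ and $F(x)\ge\gamma^Dx+\varepsilon$ for all $x\in\R$, then $\Val(r)\le-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The states are the gates, with the input gate identified with $r$.
Max owns the minimum gates and $z$, and Min owns the maximum gates.
Put $M=(D+1)\gamma^{-D}$.
Let $M_z=0$, and let $M_u=M$ for every other gate $u$.
For each term $\varphi_u+c$ of a gate $v$ in layer $k$, add an edge $v\to u$ of weight
\[
M_u-\gamma M-\gamma^{1-k}c.
\]
Finally add an edge $z\to r$ of weight $M+1$.
All weights have absolute value at most $2M$.

Every play visits $r$ infinitely often.
For a positional strategy $\sigma$ of Max, the part $H_\sigma$ of $G_\sigma$ that is reachable from $r$ is therefore strongly connected.
By Lemma~\ref{lem:floor} and Theorem~\ref{thm:positional}, in both $G$ and $G^\circ$ we have
\[
\Val(r)=\max_\sigma\theta(H_\sigma).
\]

Given a function $g$ on states, change coordinates by setting
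\[
\psi_{\mathrm{in}}=g(r)-M,\qquad \psi_z=g(z),\qquad \psi_v=\gamma^k(g(v)-M)\quad\text{for $v$ in layer $k\ge1$}.
\]
In particular $\psi_r=\gamma^D\psi_{\mathrm{in}}$.
After multiplication by $\gamma^{k-1}$, the potential inequality for the edge of a term $\varphi_u+c$ of $v$ reads
\begin{equation}
\label{eq:term}
\psi_u+c\le\psi_v.
\end{equation}

For item~1, let $\sigma$ choose at each minimum gate a term that is minimal at $x$.
Define $g$ by $\psi_{\mathrm{in}}=x$ and $\psi_v=\varphi_v(x)$ for all other gates $v\ne r$.
Since $\psi_r=\gamma^Dx\ge\varphi_r(x)$, inequality~\eqref{eq:term} holds on every term edge of $H_\sigma$.
The edge $z\to r$ requires $M+x\le M+1$, which also holds.
Finally, $g(z)=0$ and $|\varphi_v(x)|\le D+1$ give $g\ge0$.
Lemma~\ref{lem:floor} now applies.

For item~2, suppose that $\theta(H_\sigma)>-\varepsilon$ for some $\sigma$.
Put $\varepsilon'=\max\{0,-\theta(H_\sigma)\}<\varepsilon$, take $g=g_{H_\sigma}$, and let $x=\psi_{\mathrm{in}}$.
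We claim that $\psi_v\ge\varphi_v(x)-\varepsilon'$ for all gates in $H_\sigma$.
This holds in layer $0$.
It passes to the next layer by~\eqref{eq:term}, because $H_\sigma$ contains one term of each of its minimum gates and all terms of each of its maximum gates.
At $r$ it gives $\gamma^Dx\ge F(x)-\varepsilon'$, a contradiction.
\end{proof}

\subsection{A Staircase Circuit}

Fix $m\ge1$ and put $h_j=3^{-j}$.
Encode $b\in\{0,1\}^m$ by
\[
x_b=\sum_{j=1}^m2b_jh_j+h_m.
\]
These points are the right endpoints of the $2^m$ intervals at stage $m$ of the Cantor set.
They increase with the lexicographic order on $b$, and the last one is $1$.
For $b\ne0$, let $b^-$ be the lexicographic predecessor of $b$.
Call $a\in\Q^m$ \emph{admissible} if
\[
\sum_{i>j}a_i\le a_j\le h_j\qquad\text{for } j=1,\dots,m.
\]
This implies $a_1\ge\dots\ge a_m\ge0$.
The next circuit reads the digits of $x_b$ and gives them the new place values $a_j$.
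Its depth is the same however small these values are.

\begin{lemma}
\label{lem:stair}
For every admissible $a$, one can construct in polynomial time a circuit of depth $4m$ computing a function $\Phi_a\ge0$ such that:
\begin{enumerate}
\item $\Phi_a(x_b)=a\cdot b$ for every $b$;
\item $\Phi_a(x)\ge a\cdot b$ whenever $b\ne0$ and $x\ge x_{b^-}+a_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The circuit makes two passes.
The first starts with $U_0=x$ and $V_0=0$, and for $j=1,\dots,m$ computes
\begin{align*}
V_j&=\max\{V_{j-1},\ \min\{U_{j-1}-h_j,\ V_{j-1}+h_j\}\},\\
U_j&=\min\{U_{j-1},\ \max\{U_{j-1}-h_j,\ V_{j-1}+h_j\}\}.
\end{align*}
The second starts with $Y_m=V_m$, and for $j=m,\dots,1$ computes
\[
Y_{j-1}=\max\{\min\{Y_j,\ V_{j-1}+a_j\},\ Y_j-h_j+a_j\}.
\]
The output is $\Phi_a=Y_0$. Each of the $2m$ stages takes two layers.

\emph{First pass.}
Put $R_j=U_j-V_j$ and $d_j=\max\{0,\min\{R_{j-1}-h_j,\,h_j\}\}$.
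The definitions give
\[
V_j=V_{j-1}+d_j,\qquad U_j=U_{j-1}-d_j,\qquad R_j=R_{j-1}-2d_j.
\]
We claim that, for $0\le k\le m$ and $0\le y\le h_k$,
\begin{equation}
\label{eq:digits}
x=\sum_{i\le k}2b_ih_i+y\quad\Longrightarrow\quad d_i=b_ih_i\text{ for all } i\le k,\text{ and } R_k=y.
\end{equation}
By induction on $i$, we have $R_{i-1}=2b_ih_i+y'$, where $y'=\sum_{i<l\le k}2b_lh_l+y\in[0,h_i]$.
If $b_i=0$, then $R_{i-1}\le h_i$ and $d_i=0$.
If $b_i=1$, then $R_{i-1}\ge2h_i$ and $d_i=h_i$.
In both cases $R_i=y'$, which proves~\eqref{eq:digits}.

\emph{Second pass.}
Put $T_j=Y_j-V_j$. Then $T_m=0$, $T_0=\Phi_a$, and
\begin{equation}
\label{eq:T}
T_{j-1}=\max\{\min\{T_j+d_j,\ a_j\},\ T_j+d_j-h_j+a_j\}.
\end{equation}
Since $d_j,a_j\ge0$, every $T_j$ is nonnegative, for every real $x$.
Since $a_j\le h_j$, equation~\eqref{eq:T} also shows that
\begin{equation}
\label{eq:step}
d_j=b_jh_j\ \text{ and }\ 0\le T_j\le a_j\quad\Longrightarrow\quad T_{j-1}=T_j+b_ja_j.
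\end{equation}

At $x=x_b$, we have $d_j=b_jh_j$ for all $j$ by~\eqref{eq:digits}.
Admissibility and~\eqref{eq:step} give $T_j=\sum_{i>j}a_ib_i$ by downward induction.
This proves item~1.

For item~2, let $j$ be the last position with $b_j=1$.
Then $x_{b^-}=\sum_{i<j}2b_ih_i+h_j$.
As $\Phi_a$ is nondecreasing and $a_j\le a_1$, it suffices to consider $x=x_{b^-}+a_j$.
Apply~\eqref{eq:digits} with $k=j-1$ and $y=h_j+a_j$.
We obtain $d_i=b_ih_i$ for $i<j$, and then $d_j=a_j$.
Hence $T_{j-1}\ge a_j$ by~\eqref{eq:T}.
The right-hand side of~\eqref{eq:T} is nondecreasing in $T_j$, so we get a lower bound on $T_0$ by continuing the recursion from $T_{j-1}=a_j$.
By admissibility and~\eqref{eq:step}, that bound is $a_j+\sum_{i<j}a_ib_i=a\cdot b$.
\end{proof}

\subsection{NP-Completeness}

\begin{theorem}
\label{thm:main}
Fix a rational $\gamma\in(0,1)$.
With weights in binary, the value problem for $P_\gamma$ is NP-complete on deterministic two-player arenas, on Max-MDPs, and on turn-based stochastic arenas.
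On the first two classes it is NP-hard to distinguish $\Val(s)\ge0$ from $\Val(s)\le-1$, even with integer weights, out-degree at most two, and transition probabilities in $\{\frac12,1\}$.
\end{theorem}

\begin{proof}
Membership is Corollary~\ref{cor:np}.
We reduce from Subset Sum~\cite{Karp72}: given positive integers $\alpha_1,\dots,\alpha_m$ and $\tau\le\sum_j\alpha_j$, decide whether $\alpha\cdot b=\tau$ for some $b\in\{0,1\}^m$.

Put $\delta=h_m/\sum_j\alpha_j$.
Choose $D\ge4m+2$ such that
\[
\eta:=\gamma^D\le\delta/2.
\]
Since $\gamma$ is fixed, a $D$ linear in the input length suffices.
Define two vectors by
\[
a^\pm_j=\eta\,(2h_j\pm\delta\alpha_j).
\]
We have $a_j^\pm\le3\eta h_j\le h_j$, and in particular $a_1^\pm\le\eta$.
Also
\[
a_j^\pm-\sum_{i>j}a_i^\pm\ \ge\ \eta\Big(h_j+h_m-\delta\sum_i\alpha_i\Big)\ =\ \eta h_j\ \ge\ 0.
\]
So both vectors are admissible, and a circuit of depth exactly $D$ computes
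\[
F(x)=\max\big\{\Phi_{a^+}(x)+\eta(h_m-\delta\tau),\ \ \Phi_{a^-}(x)+\eta(h_m+\delta\tau),\ \ x-1+\eta\big\}.
\]
The constants are chosen so that
\begin{equation}
\label{eq:pm}
a^\pm\cdot b+\eta(h_m\mp\delta\tau)=\eta\big(x_b\pm\delta(\alpha\cdot b-\tau)\big).
\end{equation}

Suppose that $\alpha\cdot b=\tau$.
By Lemma~\ref{lem:stair} and~\eqref{eq:pm}, the first two terms of $F(x_b)$ equal $\eta x_b$.
The third is at most $\eta x_b$ because $x_b\le1$.
Hence $F(x_b)=\gamma^Dx_b$.

Suppose instead that $|\alpha\cdot b-\tau|\ge1$ for all $b$.
We show that $F(x)\ge\eta x+\eta^2$ for all real $x$.
If $x>1+\eta$, then the third term gives
\[
F(x)-\eta x\ge(1-\eta)(x-1)\ge\eta^2.
\]
Otherwise let $b$ be the lexicographically first vector with $x\le x_b+\eta$.
Either $b=0$ or $x>x_{b^-}+\eta$.
In both cases Lemma~\ref{lem:stair} gives $\Phi_{a^\pm}(x)\ge a^\pm\cdot b$.
By~\eqref{eq:pm},
\[
F(x)\ \ge\ \eta(x_b+\delta)\ \ge\ \eta(x-\eta+\delta)\ \ge\ \eta x+\eta^2.
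\]

Lemma~\ref{lem:arena} now yields arenas $G$ and $G^\circ$ with $\Val(r)\ge0$ for positive instances and $\Val(r)\le-\eta^2$ for negative ones.
All numbers have polynomial length.
Multiplying the weights by a common denominator that is at least $\eta^{-2}$ gives the stated gap.
\end{proof}

Adding $c$ to every weight adds $c/(1-\gamma)$ to $P_\gamma$, so the weights can be rescaled and shifted into $[0,1]$.

\begin{corollary}
Fix a rational $\gamma\in(0,1)$.
Unless $\mathrm{P}=\mathrm{NP}$, past-discounted values cannot be approximated within $2^{-a}$ in time polynomial in $a$ and the input size, even with rational weights in $[0,1]$.
This holds for deterministic two-player arenas and for Max-MDPs.
\end{corollary}

\section{Past-Discounted Games with Unary Weights}
\label{sec:unary}

The reduction above uses exponentially large weights.
We now show that they can be avoided when $\gamma$ may depend on the instance.
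For fixed $\gamma$ they cannot be avoided on either hard class, unless all of NP is solvable in quasi-polynomial time.

\subsection{Variable Discount Factors}

We spread each weight along a path, using a digit expansion in a rational base in the style of~\cite{AFS08}.
For $\gamma=1-1/q$, a path of $q$ edges shrinks the level by only a constant factor, yet it can specify a weight with precision $q^{-(q-1)}$.

\begin{theorem}
\label{thm:strong}
On deterministic two-player arenas and on Max-MDPs, the value problem for $P_\gamma$ is NP-complete when the input contains an integer $q\ge2$ in unary, $\gamma=1-1/q$, the weights are integers in $[-q^2,q^2]$, and the threshold is $0$.
\end{theorem}

\begin{proof}
Membership is Corollary~\ref{cor:np}.
Given a Subset Sum instance, define $\delta$ as before and take the least $D\ge4m+2$ with $2^{-D}\le\delta/2$.
Put $q=8D$, $\gamma=1-1/q$ and $\Gamma=\gamma^q\in[\frac14,\frac12]$.
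Carry out the construction of Theorem~\ref{thm:main} with discount factor $\Gamma$ and depth $D$, omitting the final scaling.
Here $\eta=\Gamma^D$ lies between $4^{-D}$ and $\delta/2$.

Divide all weights by $2(D+1)/\eta$, so that they lie in $[-1,1]$.
Negative instances now have value at most $-\eta^3/(2D+2)\le-2^{-7D}$.
Next round each weight up to a multiple of $q^{-(q-1)}$.
This raises $P_\Gamma$ by at most $2q^{-(q-1)}<2^{-7D}$ on every play.
Negative instances thus keep a negative value, and in positive instances Max still ensures $P_\Gamma\ge0$ on every play.

Each resulting weight $y$ can be written as
\[
y=\sum_{i=0}^{q-1}c_i\gamma^i,\qquad c_1,\dots,c_{q-1}\in\{0,\dots,q-1\},\quad c_0\in\Z.
\]
To see this, treat $i=q-1,\dots,1$ in turn.
If the current remainder $y'$ is in $q^{-i}\Z$, choose $c_i$ with $c_i(q-1)^i\equiv q^iy'\pmod q$.
Then $y'-c_i\gamma^i\in q^{-(i-1)}\Z$.
The final remainder $c_0$ satisfies $|c_0|\le1+(q-1)^2\le q^2$.

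Replace the edge of weight $y$ by a path with weights $c_{q-1},\dots,c_1,c_0$, in this order, and discount by $\gamma$.
The levels at the ends of these paths are the old levels.
If such a path is entered at level $x$, then its interior levels are at least $\min\{0,x\}$, because only its last weight can be negative.
Corresponding plays therefore satisfy $\min\{0,P_\Gamma\}\le P_\gamma\le P_\Gamma$.
So the new value is nonnegative exactly for positive instances.
\end{proof}

\subsection{Fixed Discount Factors}

Fix $\gamma=p/q$ in lowest terms.
Let $G$ have $n$ states and integer weights in $[-W,W]$, where $W\ge1$ is an integer, and take $B=qW$.
For an integer $L\ge4$, let $\Lambda=q^{-L}\Z\cap[-B,B]$.

\begin{definition}[Descending Path]
A \emph{rounded level} $y\in\Lambda$ is updated along an edge $e$ by rounding $\gamma y+w(e)$ down to $\Lambda$.
A path $(s_0,y_0),\dots,(s_K,y_K)$ of states and rounded levels is \emph{descending} if $y_j<y_i$ whenever $i<j$ and $s_i=s_j$.
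\end{definition}

If the exact and rounded levels start equal, then at every later time their difference lies in $[0,q^{1-L}]$, since $1/(1-\gamma)\le q$.
Our algorithm is a value iteration of the kind used for energy games~\cite{BCDGR11}.
Although $\Lambda$ is exponentially large, the iteration stops early, because its duration is bounded by the length of a descending path.

\begin{theorem}
\label{thm:qp}
Fix a rational $\gamma\in(0,1)$.
Consider a deterministic two-player arena or a Max-MDP of encoding length $N$, with integer weights in $[-W,W]$.
Its past-discounted values can be computed exactly in time $W\cdot N^{O(\log N)}$.
If $1/\gamma$ is an integer, then time $W\cdot N^{O(1)}$ suffices.
\end{theorem}

\begin{proof}
Put $L=2n+3$ and fix $t\in\Lambda$.

\emph{A safety game.}
Consider the game on $S\times\Lambda$ in which the owner of a state chooses an action and Min chooses one of its edges.
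The \emph{rank} of $(s,y)$ is the least number of steps within which Min can force a rounded level below $t$, or $\infty$ if there is no such number.
It is nondecreasing in $y$.
Let $f_k(s)$ be the least $y\in\Lambda$ for which the rank exceeds $k$, or $\infty$ if there is none.
Then $f_0=t$ and
\[
f_{k+1}(s)=\max\Big\{t,\ \operatorname*{opt}_{a\in A(s)}\ \max_{(e:s\to s')\in a}\Big\lceil\frac{f_k(s')-w(e)}{\gamma}\Big\rceil\Big\}.
\]
Here $\operatorname{opt}$ is a minimum at Max's states and a maximum at Min's, the brackets round up to $q^{-L}\Z$, and results above $B$ are replaced by $\infty$.

The iteration reaches its limit $f$ after $K$ steps, where $K$ is the largest finite rank (or $0$ if there is none).
A pair of finite rank $k\ge1$ has a successor of rank $k-1$.
So there is a path with ranks $K,K-1,\dots,0$, and it is descending because the rank is monotone in $y$.
Lemma~\ref{lem:desc} below gives $K\le W\cdot N^{O(\log N)}$.
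If $p=1$, the recursion involves no rounding, and every finite $f_k(s)$ is congruent modulo $1$ to $q^it$ for some $0\le i\le L$.
As $f_k$ is nondecreasing in $k$, in that case $K=O(nLW)$.

Let $Z=\{s:f(s)<\infty\}$. We use two facts.
\begin{enumerate}
\item[(a)] By choosing minimizing actions, Max keeps the play in $Z$, and $f\ge t$ is a potential on the edges that can then occur.
\item[(b)] If $Z$ is empty, then from any state and any level in $[-B,B]$, Min can force the exact level below $t+q^{1-L}$ in the safety game.
It suffices to play as if the rounded level started at $B$.
By repeating this, Min forces $P_\gamma\le t+q^{1-L}$.
\end{enumerate}

\emph{Deterministic arenas.}
Compute $Z$, remove all states from which Max can force a visit to $Z$, and repeat on the remaining arena until $Z$ is empty.
Max cannot leave the final arena, so $\Val\le t+q^{1-L}$ there by~(b).
On the states removed in a given round, let Max move towards that round's $Z$ and then follow~(a).
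Min can escape only to states removed in earlier rounds.
The play therefore settles in the set $Z$ of some round, and $\Val\ge t$ on all removed states by Lemma~\ref{lem:floor}.

For each state, bisection over $t\in\Lambda$ now confines the value to an interval of length $q^{-L}+q^{1-L}<q^{-2n}$.
By Theorem~\ref{thm:positional} and Lemma~\ref{lem:floor}, the value is the least floor of a reachable end component of some $G_\sigma$.
So it has denominator at most $q^n$.
The interval contains only one such fraction, and continued fractions recover it in polynomial time.

\emph{Max-MDPs.}
For a maximal end component $C$, let $\mu(C)$ be the largest floor of an end component contained in $C$.
Run the iteration on $C$.
If $Z$ is nonempty, then a bottom component under the actions in~(a) shows that $\mu(C)\ge t$.
If $Z$ is empty, then by~(b) every end component in $C$ contains a play with $P_\gamma\le t+q^{1-L}$, so $\mu(C)\le t+q^{1-L}$.
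Bisection again finds $\mu(C)$ exactly.

The value is superharmonic.
It is at least $\mu(C)$ on $C$, because Max can almost surely reach the best end component in $C$ and stay there.
Let $u$ be any function with these two properties.
Under an optimal positional strategy, the play almost surely enters a bottom component $C'$ contained in some $C$, and then $P_\gamma=\theta(C')\le\mu(C)\le\lim_ku(s_k)$.
Since $u(s_k)$ is a bounded supermartingale, $\Val\le u$.
The value is thus the least such function, and a linear program computes it.
\end{proof}

\begin{lemma}
\label{lem:desc}
Let $c$ be a positive integer with $\gamma^c\le q^{-3}$.
Every descending path has length $O(n^2W)\cdot(n^{c+1}+cL)^{\log_2L}$, where the implied constant depends only on $q$.
\end{lemma}

\begin{proof}
The path is cut into pieces repeatedly, doubling each time the number of digits on which the levels at each state agree. The details are in Appendix~\ref{app:desc}.
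\end{proof}

\section{Window Past-Discounted Games}
\label{sec:window}

In a window sum, each weight has a second effect at the moment when it leaves the window.
We use this delayed effect to store the tape of an alternating machine.
Such machines were also used for multi-dimensional window objectives in~\cite{CDRR15}.
Here a single dimension suffices.

\begin{theorem}
\label{thm:window}
Fix a rational $\gamma\in(0,1)$.
With $\ell$ in unary, the value problem for $W_\ell P_\gamma$ is EXPTIME-complete on deterministic two-player arenas and on Max-MDPs.
\end{theorem}

\begin{proof}
Membership is~\cite[Corollary~1]{DT21}.
For hardness, take an alternating Turing machine together with an initial binary tape of $m$ cells, which it never leaves.
We may assume that every nonhalting configuration has two transitions and that all computations from the initial configuration halt.
Deciding acceptance is EXPTIME-hard~\cite{CKS81}.

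The arena $G$ has a sink with a loop of weight $-2$, which is entered by edges of weight $0$.
Every other state $s$ has a label $u(s)\in\{0,1,2\}$, and an edge $s\to s'$ between such states has weight $u(s')-\gamma u(s)$.
Put $\kappa=\gamma^{\ell+1}$.
Outside the sink, the window sums telescope:
\[
\sum_{k=n-\ell}^n\gamma^{n-k}w_k=u(s_{n+1})-\kappa\,u(s_{n-\ell}).
\]
This equals $-2\kappa$ if a label $2$ is followed exactly $\ell+1$ steps later by a label $0$.
Call that event a \emph{clash}.
In all other cases the sum is at least $-\kappa$.

Play proceeds in rounds of $6m+1$ states.
Labels are $1$ unless specified.
In the first state of a round, Min chooses between a \emph{step} round and a \emph{reset} round.
In a step round, the cells $i=1,\dots,m$ are then treated in turn, using six states each.
\begin{itemize}
\item In the first, Max declares a bit $b$ as the content of cell $i$.
\item In the second, a new bit $b'$ is determined.
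If the head is elsewhere, then $b'=b$.
Otherwise a transition for the symbol $b$ is chosen, by Max if the control state is existential and by Min if it is universal, and $b'$ is the bit it writes.
\item The last four are $\mathsf{read}(i,0)$, $\mathsf{ban}(i,0)$, $\mathsf{read}(i,1)$, $\mathsf{ban}(i,1)$, in this order.
The state $\mathsf{read}(i,c)$ has label $0$ if $c=b$, and $\mathsf{ban}(i,c)$ has label $2$ if $c\ne b'$.
\end{itemize}
At the end of the round, the control state and head position are updated.
A reset round has the same positions but involves no further choices.
All its $\mathsf{read}$ labels are $1$, the bit $b'$ is the initial content of the cell, and the control state and head return to their initial values.
The first round is a forced reset, as is any round after acceptance.
Rejection leads to the sink.

A state of $G$ records only the type of the round, the position in it, the bits $b$ and $b'$, and the current and next control state and head position.
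So $G$ has polynomial size.
Set $\ell=6m-1$.
The position $\ell+1$ steps after $\mathsf{ban}(i,c)$ is $\mathsf{read}(i,c)$ in the next round.
A clash therefore occurs exactly when Max declares a bit different from the one written in the preceding round.

If the machine accepts, then Max declares bits truthfully and follows an accepting strategy.
There is no clash and the sink is avoided, so every play has payoff at least $-\kappa$.

If the machine rejects, then after any history Min can finish the round, reset, and follow a rejecting strategy.
Within a bounded number of steps, this forces a clash or a visit to the sink.
In $G^\circ$, the random choices follow this plan with a probability bounded away from zero.
So in $G$ Min can force, and in $G^\circ$ there almost surely occurs, either absorption in the sink or an infinite number of clashes.
In both cases the payoff is at most $-2\kappa$.
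The threshold $-\kappa$ separates acceptance from rejection in $G$ and in $G^\circ$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Past-discounted sums of finite words were introduced by Alur et al.~\cite{Alur12}.
Dohmen and Trivedi extended them to infinite games~\cite{DT21}, and later studied their discounted and average aggregates in reinforcement learning~\cite{DT23}.
Those aggregates have the complexity of the classical payoffs.
The limit inferior does not, unless $\mathrm{P}=\mathrm{NP}$.
For Max-MDPs this is so even though optimal positional strategies exist and each of them can be evaluated in polynomial time.

Solvency processes with interest~\cite{BCFNS13} have the opposite dynamics.
There the wealth is multiplied by a factor greater than one, so backward induction contracts, and almost-sure solvency is closely tied to ordinary discounted games.
The inequalities that define our potentials, with a choice of edge at Max's states, are up to sign max-closed semilinear constraints in the sense of Bodirsky and Mamino~\cite{BM18}.
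They are of a narrow kind, since they contain no sums of variables and every edge carries the same coefficient.
Chatterjee et al.~\cite{CLSS25} proved NP-hardness for linear equations with minima and maxima.
Their reduction uses equalities and sums of variables, neither of which is available here.

The first pass of our staircase circuit is a relative of the sawtooth construction for neural networks~\cite{Telgarsky16}, which Li, Liu and You~\cite{LLY26} used to encode Boolean assignments in one real input.
Those networks can negate and rescale their inputs.
Our circuits can do neither.
The folded signal appears only as the difference $U_j-V_j$ of two monotone signals, and the second pass supplies the rescaling.
The doubling argument behind Lemma~\ref{lem:desc} is reminiscent of Gusfield's $n^{O(\log n)}$ bound for parametric shortest paths~\cite{Gusfield80}.

Our lower bounds apply to concurrent arenas, but we have not addressed upper bounds for them.
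We also do not know whether the quasi-polynomial bound of Theorem~\ref{thm:qp} can be made polynomial when $1/\gamma$ is not an integer.
The first case is $\gamma=2/3$.

\appendix

\section{Proof of Lemma~\ref{lem:desc}}
\label{app:desc}

Fix a descending path.
A \emph{stretch} is an interval of its indices.
A stretch is \emph{$j$-narrow} if $|y_i-y_{i'}|\le q^{-j}$ for all indices $i,i'$ in it with $s_i=s_{i'}$.

\paragraph{Cutting by types.}
Suppose that the indices of a stretch are assigned at most $J$ \emph{types}, and that indices of the same type have the same state and levels within $q^{-j}$ of each other.
We claim that the stretch splits into at most $J$ stretches that are $j$-narrow.

Start a new piece at the first occurrence of each type.
Let $i<i'$ lie in one piece, with $s_i=s_{i'}$.
The type of $i'$ first occurs at some index $i_0\le i$, and $s_{i_0}=s_{i'}$.
As the path is descending,
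\[
y_{i'}<y_i\le y_{i_0}\le y_{i'}+q^{-j}.
\]
This proves the claim.

\paragraph{Base case.}
Give index $i$ the type $(s_i,\lfloor q^2y_i\rfloor)$.
This splits the whole path into $O(nW)$ stretches that are $2$-narrow.

\paragraph{Inductive case.}
Consider a $j$-narrow stretch with $2\le j<L-2$, and put $j'=\min\{2j,L-2\}$.
We split it into at most $n^{c+1}+cL$ stretches that are $j'$-narrow.

Put $k=j-1$.
A subpath of $k$ edges starting at index $i$ satisfies
\[
y_{i+k}=\gamma^ky_i+\omega-\xi,
\]
where $\omega\in q^{-(k-1)}\Z$ is the past-discounted sum of its weights and $\xi\in[0,q^{1-L}]$ is the rounding error.
Take two such subpaths of the stretch with the same first state and the same last state.
Their sums satisfy
\[
|\omega-\omega'|\le2q^{-j}+q^{1-L}\le3q^{-j}<q^{-(k-1)},
\]
and hence $\omega=\omega'$.
Within the stretch, the sum over $k$ consecutive edges is thus determined by the two end states.

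Give each of the first $ck$ indices of the stretch a type of its own.
Give every later index $i$ the type
\[
(s_i,s_{i-k},\dots,s_{i-ck}).
\]
There are at most $n^{c+1}+cL$ types.
Let $i\ne i'$ have the same type.
Then the past-discounted sums over the preceding $ck$ edges are equal, and $|y_{i-ck}-y_{i'-ck}|\le q^{-j}$.
Since $\gamma^{ck}\le q^{-3(j-1)}\le q^{-j-1}$, we obtain
\[
|y_i-y_{i'}|\ \le\ \gamma^{ck}q^{-j}+q^{1-L}\ \le\ q^{-2j-1}+q^{1-L}\ \le\ 2q^{-j'-1}\ \le\ q^{-j'}.
\]
Cutting by types gives the required splitting.

\paragraph{Counting.}
After at most $\log_2L$ applications of the inductive case, the path is split into at most $O(nW)\cdot(n^{c+1}+cL)^{\log_2L}$ stretches that are $(L-2)$-narrow.
In such a stretch, the levels at any one state are distinct multiples of $q^{-L}$ in an interval of length $q^{2-L}$.
The stretch therefore has at most $n(q^2+1)$ indices. \qed

\end{document}
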